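# Parameter Inference through an Unknown Sensor: Periods Determine the Parameters of Almost Every Lorenz Attractor

Claude

*Autonomous unpublished manuscript*

## Abstract

A delay embedding recovers a dynamical system only up to a change of coordinates, and that change depends on the unknown parameters. Parameter inference from time series therefore rests on a rigidity question: can two parameter values give the same flow in different coordinates? We study this for the Lorenz equations on the open set $\mathcal L$ of parameters with a robust, strongly dissipative geometric Lorenz attractor. This set contains $(10,28,8/3)$.

For almost every parameter in $\mathcal L$, no other parameter in $\mathcal L$ gives an attractor that is conjugate by a time-preserving homeomorphism, or that has the same marked periods. At these parameters, the periods also determine the stable and unstable Floquet multipliers among all smooth flows of the same geometric type. At every parameter in $\mathcal L$, they determine two of the three degrees of freedom and leave at most countably many candidates. Consequently, an infinite noiseless time series identifies almost every parameter through any unknown continuous sensor whose delay map is injective on the attractors. The main step shows that the strong stable foliation of the Lorenz equations is almost never $C^\infty$.

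## 1 Introduction

Often we see a dynamical system through one scalar signal and want the parameters that produced it. The standard test case is the Lorenz system

$$\dot x=\sigma(y-x),\qquad \dot y=x(\rho-z)-y,\qquad \dot z=xy-\beta z, \tag{1}$$

with $\alpha=(\sigma,\rho,\beta)$. The ID-ODE method of Lin, Wong, Martin, Osher and Eckhardt [16] learns the dynamics in delay coordinates from labeled series, and then finds the label that best fits a new series. It uses neither the equations nor the sensor, and it recovers all three parameters accurately in experiments.

A theorem in [16] asserts that the delay problem and the full-state problem have the same solutions. Its proof uses one reconstruction map for every $\alpha$. The delay map is built from the flow, however, so it varies with $\alpha$, and the conclusion can then fail. For $\dot x=\alpha y$, $\dot y=-x/\alpha$, two delays of $x$ embed the state, yet the delay dynamics do not depend on $\alpha$. What is needed is *rigidity*: distinct parameters must give distinct flows, whatever the coordinates.

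A smooth embedding preserves eigenvalues and Lyapunov exponents. A sensor that is only continuous preserves topology and timing, such as the periods of closed orbits. There is good reason to doubt that these suffice for (1). In the classical geometric model [11], one can change the strong contraction rate freely without changing any period. In (1), this rate carries one of the three parameters.

We show that the Lorenz equations behave differently from their model. Two parameters can be read from the way orbits pass the origin. The third appears as a fractional power in the holonomy of the strong stable foliation, provided that this foliation is not smooth. We prove that it is almost never smooth. Otherwise, continuation in $\alpha$ would produce a formal invariant line field at resonant parameters, and an explicit computation rules this out.

Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 states the results. The proofs are in Appendix A, and two computations specific to (1) are in Appendix B.

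## 2 Related Works

Delay embedding theorems [22, 19] reconstruct a fixed system up to conjugacy. Invariant measures in delay coordinates also determine a system up to conjugacy [5]. For the Lorenz equations, identifiability is known when the full state is observed [20], and when the sensor is known to be $x$ [1]. We ask whether the conjugacy class itself determines the parameters.

This is a marked length spectrum problem, as in [17]. For three-dimensional uniformly hyperbolic flows, rigidity of time-preserving conjugacies is established in various settings in [7, 8, 10, 9]. The closest works are those of Gogolev and Rodriguez Hertz [10] and of Gogolev, Leguil and Rodriguez Hertz [9]. We take two ideas from them. One is to read multipliers from periodic orbits near a homoclinic orbit. The other is that either a multiplier is detected or an invariant structure is unusually smooth. Their results do not cover attractors containing an equilibrium, and genericity among all smooth flows says nothing about a given three-parameter family.

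Obstructions to smooth foliations at periodic orbits appear in [12]. The use of potential theory in small divisor problems is due to Ilyashenko [14] and Pérez-Marco [18]. We rely on Tucker's theorem [23] and on the geometric description in [3, 2]. The function $\Phi$ below is a form of the temporal distortion function studied in [3].

## 3 Methods

### 3.1 The dynamical system

A $C^\infty$ flow $\varphi_t$ on $\mathbb R^3$ is *of Lorenz type* if it has an attractor $\Lambda=\bigcap_{t>0}\varphi_t(\mathcal U)$, with trapping region $\mathcal U$, such that the following hold.

- **(G1)** The divergence is negative on $\mathcal U$. The only equilibrium in $\mathcal U$ is the origin, with eigenvalues $\lambda,-\beta,-\nu$, where $0<\beta<\lambda<\nu-\beta$.
- **(G2)** The strong stable leaves form an invariant, exponentially contracted $C^1$ foliation of $\mathcal U$, with tangent line field $E^{ss}$. There is a cross-section made of leaves, which every forward orbit meets unless it tends to the origin. Collapsing the leaves turns the return map and return time into $C^1$ functions $f$ and $r$ on $I\setminus\{0\}$, where $I=[f(0^+),f(0^-)]=[-1,1]$. The leaf $0$ flows into the origin, an iterate of $f$ is uniformly expanding, and
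$$f'(\zeta)\asymp|\zeta|^{\beta/\lambda-1},\qquad r(\zeta)=-\lambda^{-1}\log|\zeta|+O(1).$$
- **(G3)** The point $f(1)$ is interior to $I$, and every interior point has dense preimages.
- **(G4)** There is a mixing invariant measure with support $\Lambda$. For each $\tau>0$, the $\varphi_\tau$-orbit of Lebesgue-almost every point of $\mathcal U$ equidistributes to it.

Let $\mathcal L$ be the set of parameters near which (1) is of Lorenz type with a common trapping region. It is open, and it contains $(10,28,8/3)$ by [23], [3, §2] and [2]. There, (G3) follows from the locally eventually onto property and the symmetry of (1).

For (1), the divergence is $-\delta$, and

$$\delta=\sigma+1+\beta,\qquad \nu=\lambda+\sigma+1,\qquad \rho=1+\lambda+\lambda(\lambda+1)/\sigma. \tag{2}$$

Thus $(\lambda,\beta,\sigma)$ and $(\lambda,\beta,\nu)$ are analytic coordinates on $\mathcal L$.

### 3.2 Equivalent attractors

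Two flows of Lorenz type are *conjugate* if a homeomorphism $\Lambda\to\tilde\Lambda$ carries $\varphi_t$ to $\tilde\varphi_t$ for all $t$.

Each periodic orbit is marked by its itinerary, the cyclic word of signs of its positions in $I$. Two flows are *isospectral* if the same words occur and orbits with the same word have the same period.

We call two flows, or two parameters, *equivalent* if they are conjugate or isospectral. In either case their periodic orbits correspond bijectively.

### 3.3 The learning and inference stages

Fix a sampling interval $\tau>0$ and an integer $d$. A continuous sensor $h:\mathcal U\to\mathbb R$ is *admissible* if $\mathbf x\mapsto(h(\varphi_{j\tau}\mathbf x))_{j=0}^{d-1}$ is injective on $\Lambda$. No differentiability is required.

An infinite typical training series with label $\tilde\alpha$ and sensor $\tilde h$ reveals the set of windows

$$\mathcal M(\tilde\alpha,\tilde h)=\{(\tilde h(\tilde\varphi_{j\tau}\mathbf x))_{j=0}^{d}:\mathbf x\in\Lambda_{\tilde\alpha}\}.$$

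This is the graph of the delay dynamics, on the set where the data determine them. For a new series $(y_k)$, define

$$\operatorname{Loss}(\tilde\alpha,\tilde h)=\lim_{N\to\infty}\frac1N\sum_{k<N}\operatorname{dist}\big((y_k,\dots,y_{k+d}),\mathcal M(\tilde\alpha,\tilde h)\big)^2 .$$

This idealizes the loss of [16]. It does not depend on how a network extrapolates away from its training data.

## 4 Analysis

### 4.1 Two degrees of freedom, at every parameter

**Theorem 1.** *If $\alpha,\tilde\alpha\in\mathcal L$ are equivalent, then $\beta=\tilde\beta$ and $\lambda=\tilde\lambda$. In particular, $\alpha=\tilde\alpha$ if they share $\sigma$ or $\rho$. Every $\alpha\in\mathcal L$ is equivalent to at most countably many parameters in $\mathcal L$.*

The proof is in Section A.2.

### 4.2 The third degree of freedom

**Theorem 2.** *For almost every $\alpha\in\mathcal L$, the strong stable foliation is not $C^\infty$ on any neighborhood of $\Lambda_\alpha$.*

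The proof, in Section A.5, finds the exact order at which smoothness fails at a suitable periodic orbit. This gives our main result.

**Theorem 3 (Rigidity).** *There is a Lebesgue null set $\mathcal N$ such that the following hold for every $\alpha\in\mathcal L\setminus\mathcal N$.*

*(a) If any flow of Lorenz type is equivalent to (1) at $\alpha$, then corresponding periodic orbits have the same stable and unstable Floquet multipliers.*

*(b) If $\tilde\alpha\in\mathcal L$ is equivalent to $\alpha$, then $\tilde\alpha=\alpha$.*

The competing flow need not be generic or close to the given one. The proof is in Section A.6.

### 4.3 Consistency of inference from delays

**Corollary 4.** *Let $\alpha\in\mathcal L\setminus\mathcal N$, $\tilde\alpha\in\mathcal L$ and $\tau>0$. Let $h$ and $\tilde h$ be admissible for $\alpha$ and $\tilde\alpha$, respectively. For almost every $\mathbf x\in\mathcal U$, the series $y_k=h(\varphi_{k\tau}\mathbf x)$ satisfies $\operatorname{Loss}(\alpha,h)=0$, and $\operatorname{Loss}(\tilde\alpha,\tilde h)>0$ whenever $\tilde\alpha\ne\alpha$.*

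Thus no change of admissible sensor can imitate a change of parameters. The proof is in Section A.7.

## 5 Conclusion

For almost every parameter in $\mathcal L$, the timing of the Lorenz attractor determines all three parameters. This supplies, for the Lorenz system, the identifiability that inference in delay coordinates presupposes.

The set $\mathcal N$ is not explicit. We do not prove that $(10,28,8/3)$ lies outside it, although Theorem 1 applies there. We make no claim about noise or rates of convergence.

## A Proof of Theorems

We use three standard facts.

- Local strong stable leaves are uniformly $C^\infty$. For analytic flows, they extend to holomorphic discs of uniform size.
- Periods and multipliers of hyperbolic periodic orbits of (1) are analytic in $\alpha$. Countably many such functions, each defined on a ball, represent all their germs.
- The *two-constants theorem* [15]. Let $\Omega\subset\mathbb C^n$ be a bounded domain, and let $E\subset\Omega\cap\mathbb R^n$ be compact with positive measure. For each $z\in\Omega$ there is $\vartheta(z)>0$ such that every bounded holomorphic $F$ satisfies
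$$|F(z)|\le(\sup\nolimits_E|F|)^{\vartheta(z)}(\sup\nolimits_\Omega|F|)^{1-\vartheta(z)}.$$
If $E$ is a real ball, then $\vartheta(z)\to1$ as $z$ tends to its center.

### A.1 Links

Fix a flow of Lorenz type and a periodic orbit $\gamma$ of period $T$. Its multipliers are positive, because $f$ is increasing on each branch and the flow preserves orientation. Write them as $m>1$ and $m^{-\kappa}$. By (G1), $\kappa>1$. For (1), Liouville's formula gives

$$\kappa=1+\delta T/\log m. \tag{3}$$

Linearizing $\varphi_T$ on a strong unstable curve gives a smooth immersion $P:\mathbb R^2\to\Lambda$ onto $W^u(\gamma)$ with

$$\varphi_tP(\theta,u)=P(\theta+t,u),\qquad P(\theta+T,u)=P(\theta,mu).$$

It is transverse to the leaves, and analytic if the flow is. We call $P(\cdot,u)$ the orbit of $u$. At each crossing of the section, its position in $I$ is a $C^1$ local diffeomorphism of $u$. Hence (G3) gives:

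$(*)$ For each interior $\zeta\in I$, the values $u$ whose orbit crosses at $\zeta$ are dense in $\mathbb R$.

A *link* is a pair $(\Phi,g)$ of continuous functions on an open interval such that, locally uniformly in $u$,

$$\operatorname{dist}\big(P(\theta,u),P(\theta+\Phi(u),g(u))\big)\to0\qquad(\theta\to\infty).$$

If the orbit of $u$ does not tend to the origin, the two orbits eventually share their itinerary, so the two points eventually lie on one local leaf. By continuity this holds for all $u$.

Links are therefore the holonomies of the foliation from $W^u(\gamma)$ to itself. Locally, a link equates a crossing position of $u$ with one of $g(u)$, and $\Phi$ is the difference of the crossing times. In particular, $\Phi$ is $C^1$ and $g$ is a $C^1$ local diffeomorphism. Links can be composed and inverted, and the functions $\Phi$ add under composition.

**Homoclinic links.** These are the links sending some $u_1\ne0$ to $0$. Such points $u_1$ are dense by $(*)$. Therefore:

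$(\dagger)$ At a dense set of points, any link is a homoclinic link followed by the inverse of another.

For a homoclinic link and large $n$, the equation $m^ng(u)=u$ has a solution $u^{(n)}$ with $u^{(n)}-u_1\sim m^{-n}u_1/g'(u_1)$. The leaf of $P(0,u^{(n)})$ is then periodic. It contains a point of a periodic orbit $\gamma_n$, possibly multiply traversed, with period and unstable multiplier

$$T_n=nT-\Phi(u^{(n)}),\qquad m_n=m^ng'(u^{(n)}). \tag{4}$$

**Singular links.** By $(*)$, choose $u_0$ whose orbit crosses at $0$, and $u_1$ whose orbit crosses at $f(1)$. For $u$ on one side of $u_0$, the position two crossings later is near $f(1)$. This defines a link on a one-sided interval at $u_0$. By (G2),

$$\Phi(u)=\lambda^{-1}\log|u-u_0|+O(1),\qquad |g(u)-u_1|\asymp|u-u_0|^{\beta/\lambda}. \tag{5}$$

This link has a topological description. The orbit of $u$ follows that of $u_0$ into a small neighborhood of the origin and leaves along a separatrix. From then on it is asymptotic, uniformly in $u$, to the orbit of a point $P(\theta,g(u))$ with $\theta$ bounded and $g(u)\to u_1$. Every link with this description satisfies (5), since bounded flow times and local holonomies are bi-Lipschitz.

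**Lemma 5.** *Let $\gamma,\tilde\gamma$ be corresponding periodic orbits of equivalent flows. Then $m=\tilde m$, and after rescaling $u$ the two orbits have the same links. Moreover, $\lambda=\tilde\lambda$ and $\beta=\tilde\beta$.*

*Proof.* We first find a homeomorphism $H$ of $\mathbb R$, with $H(mu)=\tilde mH(u)$, that carries each link $(\Phi,g)$ to the link $(\Phi\circ H^{-1},H\circ g\circ H^{-1})$ and preserves singular links.

A conjugacy sends $P(\theta,u)$ to $\tilde P(\theta,H(u))$ for such an $H$, since the definitions are topological.

Suppose instead that the flows are isospectral. Periodic points of $f$ are dense, by the construction of $\gamma_n$, and are ordered by their itineraries. Matching them therefore extends to an increasing conjugacy between $f$ and $\tilde f$. This defines $H$ near $0$, and equivariance extends it to $\mathbb R$. It matches all crossings, so it matches the maps $g$ and the singular links. It also matches the orbits $\gamma_n$. Letting $n\to\infty$ in (4) gives $\Phi(u_1)=\tilde\Phi(Hu_1)$ for homoclinic links. By $(\dagger)$, $\Phi=\tilde\Phi\circ H$ for all links.

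In either case, (5) provides a nonconstant $\Phi$. On some interval, both $\Phi'$ and $\tilde\Phi'\circ H$ are nonzero. There, $H=\tilde\Phi^{-1}\circ\Phi$ is a $C^1$ diffeomorphism. A homoclinic link from this interval shows that $H$ is a $C^1$ diffeomorphism near $0$. Equivariance now forces $m=\tilde m$ and makes $H$ linear. Comparing (5) for the two flows finishes the proof. ∎

**Lemma 6.** *Let $\gamma$ be a periodic orbit at $\alpha\in\mathcal L$. There are periods $T_n$, analytic on a common ball about $\alpha$, such that throughout this ball*

$$m=\lim_{n\to\infty}|T_{n+1}-2T_n+T_{n-1}|^{-1/n}.$$

*Proof.* Some homoclinic link has $\Phi'(u_1)\neq0$. Otherwise $(\dagger)$ would make every $\Phi$ constant, contrary to (5).

The transverse homoclinic orbit and the orbits $\gamma_n$ persist on a ball. The number $\Phi'(u_1)$ is continuous in $\alpha$. Indeed, the derivative of the holonomy is the limit obtained by flowing for time $nT$, projecting to $W^u_{\rm loc}(\gamma)$, and flowing back. Consecutive terms differ by $O(m^{(1-\kappa)n})$, locally uniformly in $\alpha$.

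On a smaller ball, (4) now shows that the second difference is asymptotic to a nonzero multiple of $m^{-n}$. ∎

### A.2 Proof of Theorem 1

Lemma 5 and (2) give the first two assertions. All parameters equivalent to $\alpha$ therefore lie on the curve $\Gamma$ through $\alpha$ on which $\lambda$ and $\beta$ are fixed.

At each $\tilde\alpha\in\Gamma\cap\mathcal L$, some period is not locally constant along $\Gamma$. Otherwise Lemma 6 would make $m$ locally constant too, contradicting Lemma 10 in Appendix B. If $\tilde\alpha$ is equivalent to $\alpha$, this period takes a value in the countable set of periods at $\alpha$. Countably many nonconstant analytic functions of one variable take such values at only countably many points. ∎

### A.3 Reading the stable multiplier

Consider a link with $g(0)=u_1\ne0$, and an irrational number $\eta>0$. We say that the link *has order $\eta$* if $\Phi$ and $g$ differ from polynomials by $O(|u|^\eta)$ and $O(|u|^{\eta+1})$, respectively, and one of these remainders is asymptotic to a nonzero multiple of its bound along some sequence $u=m^{-n}u_0$. A link has at most one order.

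If $\kappa$ is irrational, Sternberg's theorem [21] gives smooth coordinates $(\theta,u,s)$ near $\gamma$ in which the flow translates $\theta$, with the identification

$$(\theta+T,u,s)\sim(\theta,mu,m^{-\kappa}s).$$

We arrange that $(\theta,u,0)=P(\theta,u)$. If the flow is analytic and $\kappa$ is Diophantine, Siegel's theorem [4] lets us take these coordinates analytic. The equation that makes the return time constant has the same small divisors. We call $\gamma$ *flat* if $E^{ss}$ is spanned by $\partial_s$ along $s=0$.

**Lemma 7.** *If a link as above has an order, that order is $\kappa$. For irrational $\kappa$, it has order $\kappa$ exactly when $\gamma$ is not flat. If the flow is analytic, $\kappa$ is Diophantine and $\gamma$ is flat, then the foliation is analytic near $\gamma$.*

*Proof. Irrational $\kappa$.* Write the leaf through $(0,u,0)$ as

$$s\mapsto\big(A(u,s),\,u+B(u,s),\,s\big).$$

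Invariance gives $A(mu,m^{-\kappa}s)=A(u,s)$ and $B(mu,m^{-\kappa}s)=mB(u,s)$. The Taylor coefficients in $s$ thus satisfy

$$a_j(mu)=m^{j\kappa}a_j(u),\qquad b_j(mu)=m^{1+j\kappa}b_j(u)\qquad(j\ge1). \tag{6}$$

Rescaling $u$ to a fixed size and using uniform smoothness of the leaves gives

$$A=\sum_{j\le N}a_j(u)s^j+O(|u|^{(N+1)\kappa}),\qquad B=\sum_{j\le N}b_j(u)s^j+O(|u|^{1+(N+1)\kappa}).$$

These expansions may be differentiated in $s$.

Composing with the trivial link $(nT,m^{-n}u)$ does not affect the order. So we may assume that $P(\Phi(0),u_1)$ is a point $(0,0,s_0)$ of the chart, with $s_0\ne0$. The sheet of $W^u(\gamma)$ through this point is a smooth graph $s=S(u)$. Its $P$-coordinates are $(\theta+G_1(u),G_2(u))$, with $G_i$ smooth and $G_2'(0)\ne0$. The link is

$$\Phi(u)=A(u,s^*)+G_1(u^*),\qquad g(u)=G_2(u^*), \tag{7}$$

where $u^*=u+B(u,s^*)$ and $s^*=S(u^*)$. Since $\kappa>1$,

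$$\Phi=G_1+s_0a_1+O(|u|^{\kappa+1}),\qquad g=G_2+s_0G_2'(0)b_1+O(|u|^{\kappa+2}).$$

If $\gamma$ is not flat, then $(a_1,b_1)\not\equiv0$, and (6) shows that the order is $\kappa$.

If $\gamma$ is flat, invariance makes $E^{ss}\circ P$ smooth on all of $\mathbb R^2$. The slopes $\partial_sA(u,s^*)$ and $\partial_sB(u,s^*)$ are then smooth functions of $u^*$, and $u^*\sim u$. Suppose $j$ is the first index with $a_j\not\equiv0$. The first slope is then $O(|u^*|^{j\kappa})$ but not $o(|u^*|^{j\kappa})$. This is impossible for a smooth function, because $j\kappa$ is not an integer. The same argument applies to $b_j$.

So all $a_j$ and $b_j$ vanish, and by (7) the link has no order. In the analytic Diophantine case, $A=B=0$, so the leaves are coordinate lines.

*Rational $\kappa=k/l$, in lowest terms.* The Sternberg–Chen normal form [21, 6] provides a smooth section with return map and return time

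$$(u,s)\mapsto\big(mu\,e^{f_1(Z)},\,m^{-\kappa}s\,e^{f_2(Z)}\big),\qquad T+f_3(Z).$$

Here $Z=u^ks^l$, and the $f_i$ are smooth and vanish at $0$. Formula (7) still holds.

Fix a small $u_0$ and put $u=m^{-n}u_0$. Let $F_i$ be the sum of $f_i(Z)$ over $n$ returns starting at $(u^*,s^*)$. Invariance of the leaves gives

$$u^*=m^{-n}e^{-F_1}\big(u_0+B(u_0,s_n)\big),\qquad s_n=m^{-n\kappa}e^{F_2}S(u^*),$$

and $A(u,s^*)=A(u_0,s_n)+F_3$.

The initial value of $Z$ is $O(m^{-nk})$, and each return sends $Z$ to a smooth function $Z+O(Z^2)$. So each $F_i$ has an asymptotic expansion in powers of that initial value, with coefficients polynomial in $n$. Successive substitution gives expansions of $\Phi(u)$ and $g(u)$ in terms $n^cm^{-n(i+j\kappa)}$, with $c,i,j$ nonnegative integers. All the exponents $i+j\kappa$ are rational, so the link has no order. ∎

### A.4 Diophantine orbits

Call a periodic orbit of (1) *Diophantine* if its $\kappa$ is Diophantine. Call it *moving* at $\alpha$ if $\kappa$ is not constant near $\alpha$. Nonconstant analytic functions pull null sets back to null sets. Hence, for almost every $\alpha$, every moving orbit is Diophantine.

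By $(*)$, any two periodic orbits $\gamma_1,\gamma_2$ have transverse heteroclinic orbits in both directions. They thus lie in a horseshoe that persists on a ball of parameters. It contains periodic orbits $\gamma_{k,l}$ making $k$ turns near $\gamma_1$ and $l$ turns near $\gamma_2$. Throughout the ball, as $k\to\infty$ and $l/k\to t>0$,

$$\kappa(\gamma_{k,l})\to\frac{\kappa_1\log m_1+t\kappa_2\log m_2}{\log m_1+t\log m_2}. \tag{8}$$

**Lemma 8.** *If no orbit is moving at $\alpha\in\mathcal L$, then every periodic orbit has $\kappa=\nu/(\lambda-\beta)$. Consequently, for almost every $\alpha$, either all periodic orbits are Diophantine, or moving orbits exist and all of them are Diophantine.*

*Proof.* Suppose no orbit is moving, and two orbits have $\kappa_1\ne\kappa_2$. By analyticity, the left side of (8) is constant on the ball. Hence $\log m_1/\log m_2$ is constant, and by (3) so is $T_1/T_2$. Comparing any other orbit with one of these two shows that all ratios of periods are locally constant.

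A common factor in the periods does not change the limit in Lemma 6, so $m$ is locally constant. By (3), so is $\delta T$. This contradicts Lemma 10.

All orbits therefore have the same $\kappa$, and so the same exponent $\chi=(\log m)/T$. By (4) and $(\dagger)$, every link satisfies $|g'|=e^{-\chi\Phi}$. Integrating this for a singular link and comparing with (5) gives $1-\chi/\lambda=\beta/\lambda$. Thus

$$\kappa=1+\frac{\delta}{\lambda-\beta}=\frac{\nu}{\lambda-\beta}.$$

This number is Diophantine for almost every $\alpha$. ∎

### A.5 Proof of Theorem 2

**Proposition 9.** *The parameters in $\mathcal L$ that have a flat Diophantine orbit form a null set.*

*Proof.* Discarding a null set, assume that $(\lambda,\beta,\nu)$ is a Diophantine vector. Siegel's theorem then gives analytic coordinates $(p,q,\xi)$ at the origin in which the flow is $(e^{\lambda t}p,e^{-\nu t}q,e^{-\beta t}\xi)$. Let $\Psi$ map them to the original coordinates. Let $\gamma$ be flat and Diophantine.

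*Step 1: the foliation is analytic near a separatrix.* By Lemma 7 and invariance, it is analytic near each point of $W^u(\gamma)$. At such a point, choose linear coordinates $(v,s)\in\mathbb R^2\times\mathbb R$, with the $s$-axis along $E^{ss}$. Write the leaves as graphs $v+\sum_{j\ge1}c_j(v)s^j$.

For real $v$ near $0$, we have $|c_j|\le CR^{-j}$ with a uniform radius $R$. By local analyticity, $|c_j|\le CR_0^{-j}$ on a complex neighborhood of $0$, for some $R_0>0$. The two-constants theorem gives $|c_j|\le C(R/2)^{-j}$ on a smaller complex neighborhood. So the foliation is analytic near the whole local leaf of radius $R/2$.

The separatrix that first meets the section at $1$ meets it next at $f(1)$. By $(*)$, that leaf also meets $W^u(\gamma)$. Flowing forward brings the two points onto one local leaf of radius $R/2$. By invariance, $E^{ss}$ is analytic near a point $(p_1,0,0)$ of this separatrix.

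*Step 2: $E^{ss}$ is spanned by $\partial_q$.* By $(*)$, there is a point $P(\theta_0,u_0)=(0,q_0,\xi_0)$ in the chart. Near the origin, $E^{ss}$ is spanned by a field $\partial_q+V\partial_p+U\partial_\xi$. For $(p,q,\xi)$ near this point, with $\varepsilon=p/p_1>0$, invariance gives

$$U(p,q,\xi)=\varepsilon^{(\nu-\beta)/\lambda}\,U(p_1,\varepsilon^{\nu/\lambda}q,\varepsilon^{\beta/\lambda}\xi).$$

The same holds for $V$, with prefactor $\varepsilon^{(\nu+\lambda)/\lambda}$.

By Step 1, each right side is a convergent series in distinct non-integer powers of $\varepsilon$. Each left side is analytic in $\varepsilon$ at $0$. Both sides therefore vanish, and $U=V=0$ near $P(\theta_0,u_0)$.

*Step 3: continuation in $\alpha$.* Along $P(0,u)$, the field $v=\partial_s$ solves

$$D\varphi_T\,v(u)=m^{-\kappa}v(mu).$$

Whenever $\kappa\notin\mathbb Z$, this equation has an analytic solution, unique up to scale, whether or not $\gamma$ is flat. Indeed, $v(0)$ is the stable eigenvector, and the coefficient of $u^i$ is found by inverting $m^{i-\kappa}-D\varphi_T(P(0,0))$. On functions vanishing to high order, the equation is a contraction. The solution is transverse to $W^u(\gamma)$ and depends holomorphically on $\alpha$.

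The map $P$ is also holomorphic in $\alpha$. So is $u_0$, by transversality to the local stable manifold of the origin. Define

$$\mathbf y(t,u)=P(\theta_0+t,u_0+u),\qquad \mathbf z(t,u)=e^{\nu t}D\varphi_{\theta_0+t}\,v(u_0+u).$$

Let $F_k(t;\alpha)$ be the coefficient of $u^k$ in $(\mathbf y,\mathbf z)$.

Suppose the proposition fails. By countable decomposition, there are a ball $\mathcal B\subset\mathcal L$ and a set $E\subset\mathcal B$ of positive outer measure with two properties:

- One family $(\mathbf y,\mathbf z)$ is holomorphic on a connected complex neighborhood $\Omega$ of $\overline{\mathcal B}$, with $\mathbf y(t,0)$ uniformly bounded for $t\ge0$.
- Step 2 applies to this family at every $\alpha\in E$, with uniform domains and bounds for $\Psi$ and $\Psi^{-1}$.

For $\alpha\in E$, Step 2 gives

$$\mathbf y=\Psi\big(e^{\lambda t}p(u),e^{-\nu t}q(u),e^{-\beta t}\xi(u)\big),\qquad \mathbf z=c(u)\,\partial_q\Psi,$$

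where $p(0)=0$ and $\partial_q\Psi$ is evaluated at the same point. Hence $F_k$ is a convergent series of exponentials with exponents

$$\omega_{ijl}=i\lambda-j\beta-l\nu,\qquad 0\le i\le k,\quad j,l\ge0.$$

Put

$$D_N=\prod_{i\le k,\ j+l<N}(\partial_t-\omega_{ijl}(\alpha)).$$

On $E$, and so on its closure, $|D_NF_k|\le C_Ne^{(k\lambda-N\beta)t}$. On $\Omega$, the variational equations give $|D_NF_k|\le C_Ne^{L_kt}$, with $L_k$ independent of $N$.

Apply the two-constants theorem in $\alpha$, for each $t$. At every $\alpha\in\mathcal B$, it shows that $D_NF_k$ decays at an exponential rate that tends to infinity with $N$. Solving this constant-coefficient equation gives a full asymptotic expansion of $F_k$ in the exponentials $e^{\omega_{ijl}t}$. A power of $t$ can accompany an exponent only if two triples $(i,j,l)$ produce it.

*Step 4: a resonant parameter.* For a large odd integer $K$, the range of $(K\lambda-\nu)/\beta$ on $\mathcal B$ contains a positive integer. So $\mathcal B$ meets a plane

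$$\nu=K\lambda-(M-1)\beta.$$

Choose $\alpha\in\mathcal B$ on this plane such that $\lambda/\beta$ is irrational and the conclusion of Lemma 11 in Appendix B holds.

In the basis $\lambda,\beta$, the $\lambda$-coefficient of $\omega_{ijl}$ is $i-lK\le k$. Equality holds only for $i=k$ and $l=0$. Thus each exponent $k\lambda-j\beta$ comes from a single triple and carries no power of $t$.

Keep only these terms in each $F_k$. This operation commutes with $\partial_t$ and with products of power series in $u$. It therefore gives formal power series $\hat{\mathbf y},\hat{\mathbf z}$ in $ue^{\lambda t}$ and $e^{-\beta t}$, such that $\hat{\mathbf y}$ solves (1) and $e^{-\nu t}\hat{\mathbf z}$ solves its variational equation. Write

$$\hat{\mathbf y}=\mathbf c_1ue^{\lambda t}+\mathbf c_2e^{-\beta t}+\cdots,\qquad \hat{\mathbf z}=\mathbf c_3+\cdots.$$

At $u=0$, Liouville's formula makes $\det(\partial_u\mathbf y,\partial_t\mathbf y,\mathbf z)$ a nonzero multiple of $e^{(\lambda-\beta)t}$. So $\mathbf c_1,\mathbf c_2,\mathbf c_3$ are nonzero. They are eigenvectors for $\lambda,-\beta,-\nu$, respectively.

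Hence $\hat{\mathbf y}$ parametrizes a formal invariant surface tangent to the first two eigendirections. Along it, $\hat{\mathbf z}$ spans an invariant line field through the third. This contradicts Lemma 11. ∎

By Lemma 8 and Proposition 9, almost every $\alpha$ has a Diophantine orbit that is not flat. By Lemma 7, one of its links has the irrational order $\kappa$, and so is not $C^\infty$. Links are holonomies between smooth transversals, which proves Theorem 2. ∎

### A.6 Proof of Theorem 3

Let $\mathcal N$ be the union of the null sets in Lemma 8 and Proposition 9. Fix $\alpha\in\mathcal L\setminus\mathcal N$ and an equivalent flow. The unstable multipliers agree by Lemma 5.

A Diophantine orbit $\gamma$ is not flat, so it has a link of order $\kappa$. By Lemma 5, $\tilde\gamma$ has the same link. Lemma 7, applied to the second flow, gives $\tilde\kappa=\kappa$.

If all orbits are Diophantine, (a) follows. Otherwise, take a moving orbit $\gamma_1$ and any other orbit $\gamma_2$. For small $t>0$, the right side of (8) is a nonconstant function of the parameter. So $\gamma_{k,\lfloor tk\rfloor}$ is moving, and hence Diophantine, for all large $k$. The limit (8) is therefore the same for both flows. Since $\kappa_1$, $m_1$ and $m_2$ agree, so does $\kappa_2$. This proves (a).

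For (b), equation (3) now gives $\delta=\tilde\delta$. Theorem 1 and (2) give $\alpha=\tilde\alpha$. ∎

### A.7 Proof of Corollary 4

By (G4), the loss vanishes exactly when $\mathcal M(\alpha,h)\subset\mathcal M(\tilde\alpha,\tilde h)$. Assume this inclusion. Admissibility gives a continuous injection $H:\Lambda\to\tilde\Lambda$ with $H\varphi_\tau=\tilde\varphi_\tau H$.

*The map $H$ is onto.* The set $\tilde\Lambda$ meets each leaf of the section in a totally disconnected set. Indeed, for each $n$, the intersection is covered by finitely many disjoint $n$-th images of leaves and finitely many separatrix points. The lengths of these images tend to zero.

The set $H(\Lambda)$ contains a closed topological disc, which we may take in a foliation chart away from the origin. On this disc, projection along the leaves has totally disconnected fibers. Such a map cannot lower dimension, and a two-dimensional subset of the plane has interior [13]. So the leaves through the disc cover an open set. By (G4), the $\tilde\varphi_\tau$-orbit of some point of the disc accumulates on all of $\tilde\Lambda$. Thus $H(\Lambda)=\tilde\Lambda$.

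*The map $H$ conjugates the flows.* The flow $G_t=H^{-1}\tilde\varphi_tH$ commutes with $\varphi_\tau$. Take $\mathbf x\in\Lambda$ whose $\varphi_\tau$-orbit is dense in both time directions. For small $t$, the orbits of $\mathbf x$ and $G_t\mathbf x$ stay close for all time, so they have the same two-sided itinerary. Hence $G_t\mathbf x=\varphi_{s(t)}\mathbf x$, with $s(t)\to0$ as $t\to0$.

By density, $G_t=\varphi_{s(t)}$. The function $s$ is additive, so $s(t)=ct$. The identity $G_\tau=\varphi_\tau$ gives $c=1$. Theorem 3(b) now yields $\tilde\alpha=\alpha$. ∎

## B Two Computations with the Lorenz Equations

### B.1 Continuation to large Prandtl number

**Lemma 10.** *Let $\sigma$ vary in an interval with $\lambda,\beta>0$ fixed. No analytic family of periodic orbits of (1) has both a constant multiplier $m>1$ and a period $T$ for which either $T$ or $\delta T$ is constant.*

*Proof.* Suppose such a family exists, and continue it toward larger $\sigma$. By analyticity, the formula for $T$ persists, and the Floquet multipliers remain $1$, $m$ and $e^{-\delta T}/m$.

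The orbits are uniformly bounded. Indeed, $\rho$ is bounded by (2), we have $\max|x|\le\max|y|$, and

$$\tfrac12\tfrac{d}{dt}\big(y^2+(z-\rho)^2\big)=-y^2-\beta z(z-\rho).$$

At a finite endpoint, a subsequence converges to a periodic solution for which $1$ is a simple multiplier. This solution is not an equilibrium. For $\rho>1$ all equilibria have invertible Jacobians, so there the multiplier $1$ could only come from a conjugate pair of eigenvalues. The implicit function theorem therefore extends the family. So it exists for all large $\sigma$.

Consider the variational equation for $(v_1,v_2,v_3)$. Its first row, $\dot v_1=\sigma(v_2-v_1)$, cannot increase the maximum norm. The other rows have uniformly bounded coefficients. Hence $\log m\le CT$ uniformly in $\sigma$. This excludes constant $\delta T$.

Suppose $T$ is constant. Since $\max|\dot x|\le\max|\dot y|$, we have $x-y=O(1/\sigma)$. As $\sigma\to\infty$, a subsequence converges to a $T$-periodic solution of

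$$\dot y=(\lambda-z)y,\qquad \dot z=y^2-\beta z.$$

The line $y=0$ is invariant, and the Dulac function $1/y$ excludes cycles in each half-plane. So the limit is one of the equilibria $(0,0)$ and $(\pm\sqrt{\beta\lambda},\lambda)$. All three are hyperbolic.

Let $v$ be the velocity of the periodic orbit, scaled so that $\max_t\max(|v_2|,|v_3|)=1$. It solves the variational equation. Thus $|v_1|\le1$, the derivatives $\dot v_2,\dot v_3$ are bounded, and periodicity gives $v_1-v_2=O(1/\sigma)$. A subsequence converges to a nonzero periodic solution of the planar linearization at a hyperbolic equilibrium. This is impossible. ∎

### B.2 A resonant obstruction at the origin

Define $X,Y,w$ by $x=X+Y$, $\dot x=\lambda X-\nu Y$ and $w=\sigma z/(\lambda+\nu)$. With $a=(\nu-1)/(\lambda+\nu)$, system (1) becomes

$$\dot X=\lambda X-wx,\qquad \dot Y=-\nu Y+wx,\qquad \dot w=-\beta w+x(ax-Y).$$

**Lemma 11.** *Let $K\ge3$ be odd and let $M\ge0$ be an integer. For almost every parameter on the plane $\nu=K\lambda-(M-1)\beta$, there are no formal power series $Q,V,U$ in $(X,w)$, without constant terms, such that the surface $Y=Q$ and the line field $(V,1,U)$ along it are invariant.*

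*Proof.* Rescale time and $(X,Y,w)$ so that $\lambda=1$. This leaves $a$ unchanged. The rescaled $\beta$ and $a$ are local coordinates on the plane, and we treat them as independent variables. Assume that $\beta$ is irrational.

Put $x=X+Q$, and

$$D=(X-wx)\partial_X+\big(-\beta w+x(ax-Q)\big)\partial_w,\qquad N=w(1+V)-\nu+xU.$$

Invariance means

$$\begin{aligned}
DQ&=-\nu Q+wx,\\
DV&=(1-w)V-w-xU-NV,\\
DU&=(2ax-Q)(1+V)-x-\beta U-NU.
\end{aligned}$$

Write $Q=\sum_i Q_i(w)X^i=\sum_{i,j}Q_{ij}X^iw^j$, and similarly for $V$ and $U$. Comparing lowest powers of $w$ at $X=0$ gives $Q_0=U_0=0$.

The other coefficients are determined in order of increasing $i$, and then increasing $j$. Each of $Q_{ij},V_{ij},U_{ij}$ is a polynomial in $a$ and previously determined coefficients, divided respectively by

$$i-j\beta+\nu,\qquad i-1-j\beta-\nu,\qquad i-(j-1)\beta-\nu.$$

At $\beta=0$ these divisors are $i+K$, $i-1-K$ and $i-K$. So the coefficients of $Q_i$ for $i\le K$, and of $V_i$ and $U_i$ for $i<K$, are rational in $(\beta,a)$ and regular at $\beta=0$.

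The coefficient of $X^K$ in the last invariance equation reads

$$\beta\,(MU_K-wU_K')+w\psi(w)U_K=R(w),\qquad \psi=1+V_0-K(1+Q_1).$$

Here $R$ is built from the coefficients just determined, and $\psi(0)=1-K$. Multiply by the integrating factor $\exp(-\beta^{-1}\int_0^w\psi)$. A formal solution then requires the vanishing of

$$\mathcal O(\beta,a)=\beta^M\,[w^M]\Big(R(w)\exp\Big(-\frac1\beta\int_0^w\psi\Big)\Big),$$

where $[w^M]$ denotes the coefficient of $w^M$. This rational function is regular at $\beta=0$, where it equals $R(0)(K-1)^M/M!$.

It remains to compute $R(0)$ at $\beta=a=0$. There the first equation gives $Q(X,0)=0$. The third, restricted to $w=0$, becomes

$$X\partial_XU=-X+KU-XU^2.$$

Hence $U_{10}=1/(K-1)$, and

$$(K-i)U_{i0}=\sum_{j+l=i-1}U_{j0}U_{l0}\qquad(1<i<K).$$

By induction, $U_{i0}$ is positive for odd $i<K$ and zero for even $i<K$. Therefore

$$R(0)=-\sum_{j+l=K-1}U_{j0}U_{l0}<0.$$

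Thus $\mathcal O$ is not identically zero, and it is nonzero almost everywhere on the plane. ∎
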